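# Maintaining Hidden Frequent Items When Future Updates Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each of $n$ users favors any number of $m$ items, that favorites can be learned only by costly probes, and that we are told whenever a user's preference changes. How many probes does it take to keep track of the frequent items? Lin and Wong re-probe a fixed uniform sample. We show how far this can be improved on *every* update sequence. We assume that updates are fixed in advance, that the support proportion $p\le 1/2$, the error $\varepsilon\le p/3$ and the failure probability are constants, and that $m$ and $n/\ln m$ are large. First, one linear program gives the optimal expected number of probes for each sequence, within a factor $2+o(1)$ and an arbitrarily small change of $\varepsilon$. Second, we compare online algorithms with error $(1+\eta)\varepsilon$ against clairvoyant algorithms with error $\varepsilon$. For each fixed $\eta\in(0,1]$, the optimal competitive ratio is bounded in terms of $\eta$ alone. As $\eta\to0$, it is $(1/e+o(1))\ln(1/\eta)$.

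**Keywords:** frequent item mining, random sampling, lower bounds, competitive analysis

## 1 Introduction

In the HIDDEN FREQUENT ITEM MINING problem of Lin and Wong [12], a probe reveals the favorite items of one user. The task is to return every item favored by at least $pn$ users and no item favored by fewer than $(p-\varepsilon)n$, with failure probability at most $\delta$. Their algorithm, SUPPORT-SAMPLING (SS), probes $\Theta(p\varepsilon^{-2}\ln(m/\delta))$ random users. It probes a sampled user again whenever that user's preference is updated.

**Problem Aim.** SS pays the same expected price for every update. Yet a few users may change constantly while the rest hardly change at all. It should then pay to sample stable users heavily and volatile users lightly. We ask how much any algorithm can save on a given update sequence, and how much of this saving is possible without knowing the future.

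**Connections with Existing Problems.** A simple way never to err is to keep at most $\varepsilon n$ current preferences unknown. This is paging: the unknown users form the cache, an update is a request, and a probe is an eviction. For large caches, an online cache that is larger by a factor $1+\eta$ has randomized competitive ratio at least $(1-o(1))\ln(1/\eta)$ as $\eta\to0$ [16]. Sampling changes both sides of this comparison. It also changes the answer, by a factor of $e$.

**Contributions.** We prove the following under the assumptions in the abstract, which Section 4 makes precise.

1. For every update sequence, a linear program bounds the cost of every algorithm from below (Theorem 2). This includes algorithms that know the sequence and adapt to the answers they receive. The bound is attained within a factor $2+o(1)$, up to an arbitrarily small change of $\varepsilon$ (Theorem 1).
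2. With $L=\ln(1/\eta)$, the optimal competitive ratio lies between $L/e-O(1)$ and $L/e+O(\ln(2+L))$. The hidden constants are absolute (Theorem 3).
3. SS has optimal order of cost in the worst case, but it can be arbitrarily far from optimal on individual sequences (Table 1).

| Fraction of users who change | SS | Optimum |
|---|---|---|
| $p\le\alpha\le1/2$ | $\Theta(p)$ | $\Theta(p)$ |
| $3\varepsilon\le\alpha\le p$ | $\Theta(p)$ | $\Theta(\alpha)$ |
| $\alpha\le\varepsilon/4$ | $\Theta(p)$ | $0$ |

**Table 1.** Long-run probes per update, in units of $(\ln m)/(\varepsilon^2n)$, when $\alpha n$ users are updated cyclically and $\delta\le1/2$.

## 2 Applications

We return to two applications from [12].

**Application 1 (Marketing Survey).** A retailer can often tell that a customer's last answer is out of date, but it must pay for a new one. Our algorithm decides whom to survey again from the history of these notices alone.

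**Application 2 (Sponsored Search).** A bid change invalidates the winning ads of the search terms that it affects. Contested terms are invalidated much more often than others. Our linear program measures the saving that this imbalance permits when the new winners may be arbitrary.

## 3 Related Work

### 3.1 Frequent Item Mining

Sampling from a static database is studied in [14, 15], among many others. The closest work to ours is the update procedure of [12, Section 5.4], for which no lower bound is given there. We know of no earlier bound for individual update sequences in this model, and of no competitive analysis. Robust resettable streaming [4] also concerns samples under changes, but it measures memory and lets the algorithm see the data.

### 3.2 Paging and Online Covering

Olston and Widom [13] refresh cached values to answer aggregate queries with deterministic error bounds. Our guarantee is statistical, so even the offline optimum has to be identified.

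Our algorithm uses the multiplicative updates of online covering and fractional paging [1, 3]. General results of this kind [2] give a ratio logarithmic in the number of variables per constraint, which is $O(\log n)$ for our program. Non-linear paging [6] allows general cache constraints, with ratios that depend on the sizes of feasible sets. Our analysis removes the dependence on $n$, $p$ and $\varepsilon$ and finds the leading constant. Our hard sequence adapts the shrinking set of unrequested pages from paging lower bounds [7, 16].

### 3.3 Hypothesis Testing

To classify items, we adapt the closest-pair test for convex hypotheses; see Goldenshluger, Juditsky and Nemirovski [8] and the earlier work cited there. Lemma 3 combines the classical Chernoff bound on Bayes error [5] with the stack-of-rewards device from bandit theory [11]. The additional difficulty here is to make one instance hard at many times at once, although the algorithm learns from its old probes.

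## 4 Problem Definition

An *update sequence* is a list $\sigma=(u_1,\dots,u_T)$ of users. Each user has one *version* at time $0$. At time $t$, a new version of $u_t$ replaces the current one. Each version has an arbitrary nonempty set of favorite items. The sequence and these sets are fixed before the algorithm tosses any coins.

A probe reveals the favorites of a current version. An *online* algorithm learns $u_t$ at time $t$. A *clairvoyant* algorithm knows $\sigma$ from the start, but it must also probe to learn favorites.

**Definition 1 (Guarantee).** An algorithm *has error $\varepsilon$* if the following holds for every choice of favorites and each time $t$. With probability at least $1-\delta$, its output at time $t$ contains all items of current support at least $pn$ and none of support below $(p-\varepsilon)n$.

The *cost* of an algorithm on $\sigma$ is its expected number of probes, maximized over the favorites. Let $\mathrm{OPT}_\varepsilon(\sigma)$ be the infimum of this cost over clairvoyant algorithms with error $\varepsilon$.

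**Definition 2 (Competitive ratio).** An online algorithm has *ratio $\kappa\ge0$ with slack $\eta$* if, on every $\sigma$, it has error $(1+\eta)\varepsilon$ and cost at most $\kappa\,\mathrm{OPT}_\varepsilon(\sigma)+\kappa_0$. Here $\kappa_0$ does not depend on $\sigma$.

**Conventions.** We fix $0<p\le1/2$, $0<\varepsilon<p/2$, $0<\delta<1$ and $0<\eta\le1$, and write
$$L=\ln(1/\eta),\qquad \ell=(1-\delta)\ln m .$$
From now on, $m$ and $n/\ln m$ are sufficiently large in terms of the fixed parameters. The symbol $o(1)$ refers to their growth and is uniform in $\sigma$. Constants hidden in our statements are absolute. Within proofs, constants attached to functions of $m$ or $n$ may depend on the fixed parameters.

### 4.1 The Value of an Update Sequence

Let $\mathrm{KL}(c\|a)$ be the relative entropy between Bernoulli distributions. For $a,b\in(0,1)$, the Bhattacharyya distance and the Chernoff information are
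$$B(a,b)=-\ln\Big(\sqrt{ab}+\sqrt{(1-a)(1-b)}\Big),\qquad C(a,b)=\min_c\max\{\mathrm{KL}(c\|a),\mathrm{KL}(c\|b)\}.$$

An *$\varepsilon$-pair* consists of vectors $a,b\in(0,1)^n$ whose averages satisfy $\bar a\le p-\varepsilon$ and $\bar b\ge p$. It describes two kinds of items that an algorithm must tell apart.

**Definition 3 (Value).** Let $v(u,t)$ be the version of $u$ at time $t$. The value $V_\varepsilon(\sigma)$ is the infimum of $\sum_v\rho_v$ over rates $\rho_v\ge0$, one for each version, such that
$$\sum_u\rho_{v(u,t)}\,C(a_u,b_u)\ge1\quad\text{for all times $t$ and all $\varepsilon$-pairs }(a,b).\tag{1}$$

## 5 Algorithm

### 5.1 Rate-Sampling (RS)

RS gives each version a rate and samples it accordingly. It raises the rates whenever some pair is too hard to tell apart. Put
$$\xi=\eta\varepsilon/2,\quad h=\xi n,\quad G=(\varepsilon+\xi)n,\quad H=L+4,\quad s=\ln m+2(\ln m)^{2/3}.$$

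Let $\mathcal P$ be the set of $(\varepsilon+\xi)$-pairs with entries in $[\xi,1-\xi]$. Call such a pair *tight* if $a\le b$ coordinatewise, $\bar a=p-\varepsilon-\xi$ and $\bar b=p$. Write $B_u=B(a_u,b_u)$. For a tight pair, also write
$$\lambda_u=b_u-a_u,\qquad w_u=\lambda_u(1-\lambda_u),\qquad W=h+\sum_uw_u .$$
The rate $r_u$ of the current version of $u$ is raised at speed
$$d_u=r_uB_u+\frac1H\Big(\frac{w_u}{W}+\frac{\lambda_u}{G}\Big).\tag{2}$$

Items are classified using
$$f_u^{\pm}(y)=e^{B_u}\left[y\Big(\frac{b_u}{a_u}\Big)^{\pm1/2}+(1-y)\Big(\frac{1-b_u}{1-a_u}\Big)^{\pm1/2}\right].$$
For a given item, let $y_u=1-\xi$ if $u$ favors it and $y_u=\xi$ otherwise.

**Algorithm 1 (RATE-SAMPLING).** At each time $t$:

1. Give each new version rate $0$ and its own unit-intensity Poisson process.
2. While some tight pair has $\sum_ur_uB_u<1$, hold that pair fixed and raise the rates continuously by (2) until $\sum_ur_uB_u=1+1/H$.
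3. Let $k_u$ be the number of points in $[0,sr_u]$ of the process of $u$'s current version. Probe each unprobed current version with $k_u>0$.
4. Take a pair minimizing $\sum_ur_uB_u$ over $\mathcal P$. Return the items with $F^+\ge F^-$, where $F^\pm=\prod_uf_u^\pm(y_u)^{k_u}$.

Pairs are chosen by a fixed deterministic rule, so the rates depend only on the updates seen so far.

### 5.2 Analysis of Rate-Sampling

**Proof strategy.** We first turn rates into correct answers. We then compare the online rates with an arbitrary solution of (1). All proofs are in Appendix B.

**Lemma 1.** *Suppose that deterministic, nondecreasing rates satisfy $\sum_ur_uB_u\ge1$ for all pairs in $\mathcal P$ at every output time. Then Steps 3 and 4 have error $(1+\eta)\varepsilon$ with failure probability $\delta_m=o(1)$. They make at most $s\sum_vr_v$ probes in expectation, where $r_v$ is the final rate of $v$.*

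**Lemma 2.** *Step 2 terminates, and the final rates satisfy*
$$\sum_vr_v\le\big(L/e+O(\ln(2+L))\big)V_\varepsilon(\sigma).$$

Definition 1 allows any algorithm to spend unused failure probability on doing nothing. To compare like with like, we let RS give up at the outset with probability $\delta-\delta_m$. Omitting this step costs a factor of at most $1/(1-\delta)$.

**Theorem 1.** *RS is online and has error $(1+\eta)\varepsilon$. On every $\sigma$, its cost is at most*
$$\big(L/e+O(\ln(2+L))\big)V_\varepsilon(\sigma)\,\ell .$$
*Moreover, $\mathrm{OPT}_{(1+\eta)\varepsilon}(\sigma)\le(2+o(1))V_\varepsilon(\sigma)\,\ell$.*

## 6 Lower Bounds

### 6.1 A Lower Bound for Every Update Sequence

**Proof strategy.** We give items random signs that decide whether they are frequent. Lemma 3 prices the recovery of these signs. We then use a dual solution of (1) to place many independent recovery tasks in one instance.

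**Lemma 3.** *Fix $c>0$ and a finite set of "kinds" $(a,b)$ with $0<a<b<1$. Give independent uniform signs to a group of at least $cm$ items. Let $S$ be a set of versions, each with a kind $(a_v,b_v)$. Given the signs, each $v\in S$ favors each item of the group independently, with probability $b_v$ for sign $+$ and $a_v$ for sign $-$. Suppose that all other data are independent of these signs and bits. If an algorithm recovers all signs with probability at least $1-\delta-o(1)$, then at that time*
$$\sum_{v\in S}\Pr[v\text{ has been probed}]\;C(a_v,b_v)\ge(1-o(1))\,\ell .$$

**Theorem 2.** *Fix $\varepsilon'\in(\varepsilon,p)$. For every $\sigma$,*
$$\mathrm{OPT}_\varepsilon(\sigma)\ge(1-o(1))\,V_{\varepsilon'}(\sigma)\,\ell .$$

**Remark 1 (No updates).** Taking constant pairs and letting $\varepsilon'\downarrow\varepsilon$ gives $\mathrm{OPT}_\varepsilon\ge(1-o(1))\ell/C(p-\varepsilon,p)$. As $\varepsilon\to0$, we have $1/C(p-\varepsilon,p)\sim8p(1-p)/\varepsilon^2$. The coefficient of $\ln m$ in the sample size of SS is then $12(p-\varepsilon)/\varepsilon^2$, which leaves little room for improvement.

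**Proposition 1.** *Let $\sigma$ consist of $T$ updates that form complete passes through a set of $\alpha n$ users. If $2\varepsilon<\alpha\le1/2$, then*
$$V_\varepsilon(\sigma)=\Theta\Big(\frac p{\varepsilon^2}+\frac{T\min\{\alpha,p\}}{\varepsilon^2n}\Big).$$
*If $\alpha\le\varepsilon/2$, then $V_\varepsilon(\sigma)=\Theta(p/\varepsilon^2)$.*

**Example 1.** Table 1 follows from Proposition 1. For the lower bounds, use Theorem 2 with $\varepsilon'=1.1\varepsilon$. For the upper bounds, run RS with parameters $\varepsilon/2$ and $\eta=1$.

### 6.2 A Lower Bound for Online Algorithms

**Proof strategy.** A clairvoyant algorithm can sample from users who will stay unchanged for a long time. Informally, if there are about $e^x\eta\varepsilon n$ such users, it needs about $2\ell/x$ probes. An online algorithm spends about $2\ell\ln(L/x)$ probes before it finds out who they are. The quotient $x\ln(L/x)$ is largest at $x=L/e$.

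**The sequence.** Assume $L\ge20$. Put
$$g=\varepsilon n,\qquad N=2\lceil(1+6\eta)g/2\rceil,\qquad J=\lfloor(1-1/e)L^2\rfloor .$$
Only $N$ *active* users are ever updated. They are split into two equal halves, which successive *phases* use alternately.

In a phase, each user of its half independently draws a level in $\{0,\dots,J\}$, with $\Pr[\text{level}\ge j]=e^{-j/L}$. Let $S_j$ be the set of users in this half with level at least $j$. The phase has two parts:

- The *opening* updates each user of the half once.
- *Stages* $j=0,\dots,J-1$ follow. Stage $j$ has $\lceil L^2\rceil$ *rounds*, and each round updates every active user outside $S_j$ once.

Within an opening or a round, users are taken in a fixed order. Let $\sigma_P$ be the random sequence with $P$ phases.

**Lemma 4.** *Up to an additive term independent of $P$,*
$$\mathbf E\,\mathrm{OPT}_\varepsilon(\sigma_P)\le\frac{(2+o(1))P\ell}{L/e-5}.$$

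**Lemma 5.** *Every online algorithm with error $(1+\eta)\varepsilon$ has expected cost at least $(2-O(1/L))P\ell$ on $\sigma_P$.*

**Theorem 3.** *Fix $0<p\le1/2$, $0<\varepsilon\le p/3$, $\delta\in(0,1)$ and $\eta\in(0,1]$. For all sufficiently large $m$ and $n/\ln m$, the optimal competitive ratio $\kappa^*$ with slack $\eta$ satisfies*
$$\frac1e\ln\frac1\eta-O(1)\;\le\;\kappa^*\;\le\;\frac1e\ln\frac1\eta+O\Big(\ln\Big(2+\ln\frac1\eta\Big)\Big).$$
*The upper bound holds with $\kappa_0=0$.*

## 7 Conclusion

We bounded the cost of maintaining hidden frequent items on each update sequence, and found the leading term of the price of not knowing that sequence. The results are asymptotic and count probes only. The lower-order constants are large, and we make no claim about running time. Our lower bounds use users with many favorites, so the case of one favorite per user remains open. So does the exact order of the ratio when $\eta=0$.

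## References

1. N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 59(4), 2012.
2. S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak. Chasing positive bodies. In *FOCS*, 2023. arXiv:2304.01889.
3. N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.
4. E. Cohen, E. Gribelyuk, J. Nelson, and U. Stemmer. Adaptively robust resettable streaming. arXiv:2601.21989, 2026.
5. T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.
6. I. Doron-Arad and J. Naor. Non-linear paging. arXiv:2404.13334, 2024.
7. A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young. Competitive paging algorithms. *Journal of Algorithms*, 12(4), 1991.
8. A. Goldenshluger, A. Juditsky, and A. Nemirovski. Hypothesis testing by convex optimization. *Electronic Journal of Statistics*, 9(2), 2015. arXiv:1311.6765.
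9. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301), 1963.
10. T. Kailath. The divergence and Bhattacharyya distance measures in signal selection. *IEEE Transactions on Communication Technology*, 15(1), 1967.
11. T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
12. J. W.-H. Lin and R. C.-W. Wong. Frequent item mining when obtaining support is costly. In *DaWaK*, 2019.
13. C. Olston and J. Widom. Offering a precision-performance tradeoff for aggregation queries over replicated data. In *VLDB*, 2000.
14. M. Riondato and E. Upfal. Efficient discovery of association rules and frequent itemsets through sampling with tight performance guarantees. *ACM TKDD*, 8(4), 2014.
15. H. Toivonen. Sampling large databases for association rules. In *VLDB*, 1996.
16. N. E. Young. On-line caching as cache size varies. In *SODA*, 1991.

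## A Appendix: Probabilistic Inequalities

Besides the inequalities of Markov and Chebyshev, we use two standard bounds:

- A sum of at most $n$ independent bits deviates from its mean by $x$ or more with probability at most $2e^{-2x^2/n}$ [9].
- $\Pr[\mathrm{Bin}(k,a)=i]\ge(k+1)^{-1}e^{-k\,\mathrm{KL}(i/k\|a)}$ [5].

The next facts are also standard; see [5, 10] for background.

**Proposition 2.** *Let $0<a\le b<1$ and $\lambda=b-a$.*

1. *$B\le C\le2B$.*
2. *$B$ and $C$ are symmetric, jointly convex, and zero when $a=b$. Neither increases if $[a,b]$ is replaced by a subinterval. Neither increases if a map $y\mapsto\alpha+\beta y$ with $\alpha\ge0$, $\beta>0$ and $\alpha+\beta\le1$ is applied to both arguments.*
3. *$B(a,b)\ge-\frac12\ln(1-\lambda^2)\ge\lambda^2/2$. Also, $C(x,1-x)\le\frac12\ln\frac1{2x}$ for $x\le1/2$.*
4. *With $Q=\lambda^2\big(\frac1b+\frac1{1-a}\big)$, we have $Q/8\le1-e^{-B}\le Q/2$.*

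*Proof.* Part 1 follows from the identity
$$\mathrm{KL}(c\|a)+\mathrm{KL}(c\|b)=2B+2\,\mathrm{KL}\big(c\,\|\,e^B\sqrt{ab}\big).$$
It shows that $2B$, like $C$, is a minimum over $c$. Part 2 therefore follows from joint convexity and data processing for KL. The claim about subintervals follows from convexity and vanishing on the diagonal.

For Part 3, Cauchy–Schwarz gives $\lambda^2\le1-e^{-2B}$, and the choice $c=1/2$ bounds $C(x,1-x)$. Part 4 follows from
$$2(1-e^{-B})=\frac{\lambda^2}{(\sqrt a+\sqrt b)^2}+\frac{\lambda^2}{(\sqrt{1-a}+\sqrt{1-b})^2}.\qquad\square$$

Any pair can be *normalized*. First swap $a_u$ and $b_u$ wherever $a_u>b_u$. Then shrink the intervals $[a_u,b_u]$ until both constraints on the averages hold with equality. By Part 2, this increases $B$ and $C$ in no coordinate. In particular, the rates produced by Step 2 satisfy the hypothesis of Lemma 1.

By Parts 1 and 3, the uniform rates $2/(\varepsilon^2n)$ satisfy (1). Thus $V_\varepsilon(\sigma)$ is finite.

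## B Appendix: Proofs

### Proof (Lemma 1)

A version $v$ is probed with probability at most $sr_v$, which gives the cost bound.

Fix a time and the minimizing pair $(a,b)$. The function $f_u^+$ is affine, equals $1$ at $a_u$, and has slope $-2\,\partial B_u/\partial a_u$. If an item has support below $(p-\varepsilon-2\xi)n$, its vector $y$ satisfies $(y,b)\in\mathcal P$. First-order optimality on the convex set $\mathcal P$ then gives $\sum_ur_u(f_u^+(y_u)-1)\le0$. Since the $k_u$ are independent Poisson variables,
$$\mathbf E F^+=\exp\Big(s\sum_ur_u(f_u^+(y_u)-1)\Big)\le1 .$$
A frequent item has $(a,y)\in\mathcal P$, because $\xi+(1-2\xi)p\ge p$. In the same way, it has $\mathbf EF^-\le1$.

Cauchy–Schwarz gives $f_u^+f_u^-\ge e^{2B_u}$. Hence every item has $\max\{F^+,F^-\}\ge e^I$, where $I=\sum_uk_uB_u$. The variable $I$ has mean $\mu\ge s$ and variance at most $B_{\max}\mu$, where $B_{\max}=B(\xi,1-\xi)$.

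Put $\Delta=(\ln m)^{2/3}$. Since $\mu-s+\Delta\ge\Delta\mu/s$, Chebyshev's inequality gives $\Pr[I<s-\Delta]\le B_{\max}s/\Delta^2$. Outside this event, a mistake on an item requires a nonnegative variable of mean at most $1$ to reach $me^\Delta$. By Markov's inequality and a union bound over items, we may take
$$\delta_m=B_{\max}s/\Delta^2+e^{-\Delta}=o(1).\qquad\square$$

### Proof (Lemma 2)

Fix $\rho$ satisfying (1). Consider a moment during Step 2, with tight pair $(a,b)$. Write $\rho_u$ for the offline rate of the current version of $u$.

**Stretching the pair.** Put
$$a_u'=a_u(1-\lambda_u/2),\qquad b_u'=b_u+(1-b_u)\lambda_u/2 .$$
The new interval has length $\lambda_u+w_u/2\le\frac32\lambda_u$. Let $B'=B(a_u',b_u')$.

The formula for $B$ gives $e^{-B'}\ge\sqrt{1-\lambda_u/2}\,e^{-B_u}$, so $B'\le B_u+1/2$. Also, $Q$ grows by a factor of at most $9/4$, so Proposition 2(4) gives $1-e^{-B'}\le9B_u$. Use the first bound when $B_u>1/18$ and the second otherwise. In both cases $B'\le18B_u$, and hence
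$$C(a_u',b_u')\le36B_u.\tag{3}$$

**Charges.** For each $u$, choose any subinterval $[a_u'',b_u'']\subseteq[a_u',b_u']$, possibly a single point. Let $\mathrm{loss}_u$ be the length removed, and put
$$\mathrm{charge}_u=\rho_uC(a_u'',b_u'')+12\,\mathrm{loss}_u/W .$$
We claim that, for all such choices,
$$\sum_u\mathrm{charge}_u\ge1.\tag{4}$$

This is clear if the total loss is at least $W/12$. Otherwise, let $\Delta_a=h+\sum_u(a_u-a_u')$ and $\Delta_b=\sum_u(b_u'-b_u)$. Both are nonnegative, their sum is at least $W/2$, and
$$\sum_ua_u''\le(p-\varepsilon)n-\Delta_a+\frac W{12},\qquad\sum_ub_u''\ge pn+\Delta_b-\frac W{12}.$$

- If $\Delta_a\ge W/4$, apply $y\mapsto y+(1-y)W/(6n)$ to all entries. The result is an $\varepsilon$-pair because $p\le1/2$.
- If $\Delta_b\ge W/4$, multiply all entries by $pn/(pn+W/6)$. The result is an $\varepsilon$-pair because $p-\varepsilon\ge p/2$.

Neither map increases $C$. Thus (1) gives $\sum_u\rho_uC(a_u'',b_u'')\ge1$, which proves (4).

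**A weight function.** For scalars $\rho,r>0$, put
$$K=96e^{48},\qquad\hat\rho=\min\{\rho,1/h\},\qquad A=48+\ln\frac1{\hat\rho h},\qquad z=\ln\frac1{rHh},$$
$$\varphi_\rho(r)=\min\Big\{KH,\frac{36\rho}r\Big\}\mathbf 1[r\le36\rho H]+\frac{\hat\rho A}r\min\Big\{\frac1z,e^{H-z}\Big\}\mathbf 1[z\ge A].$$
Set $\varphi_0=0$.

Over $r>0$, the first term integrates to $36\rho(1+\ln(KH^2))$. The second integrates to
$$\hat\rho A\int_A^\infty\min\{1/z,e^{H-z}\}\,dz .$$
Let $Z=H+\ln H$. If $A\le Z$, this is at most $\hat\rho\,(A\ln(Z/A)+A/H)\le\rho(Z/e+2)$. If $A>Z$, it is at most $\hat\rho Ae^{H-A}\le\rho Z/H\le2\rho$. Therefore
$$\int_0^\infty\varphi_\rho(r)\,dr\le\big(H/e+O(\ln H)\big)\rho.\tag{5}$$

**Choosing the subintervals.** We claim that each user with $r_u>0$ has a choice of subinterval with
$$\mathrm{charge}_u\le\big(\varphi_{\rho_u}(r_u)+1/H\big)d_u.\tag{6}$$

Drop the subscript $u$. By (3), keeping the whole interval gives charge at most $(36\rho/r)d$. This proves (6) when $r>36\rho H$. For the remaining $r$, it suffices to find a choice for which $\mathrm{charge}/d$ is at most $KH$ or at most the second term of $\varphi_\rho(r)$.

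*Case 1: $\lambda\le1/2$.* Shrink the interval to a point. The charge is at most $18\lambda/W\le36w/W\le36Hd$.

*Case 2: $\lambda>1/2$.* The interval contains $1/2$. Intersect it with $[x,1-x]$, where $x=\min\{1/2,\rho W\}$. The loss is at most $2x$. Put
$$Y=\max\{1/W,\hat\rho\}\le1/h,\qquad\theta=\frac1{WY}\le1,\qquad\nu=\ln\frac1{Yh}\in[0,A-48].$$

If $\rho W\ge1$, then $Y=\hat\rho$ and the charge is at most $12/W=12\theta\hat\rho$. If $\rho W<1$, then $\hat\rho=\rho$ and $\theta=1$, and Proposition 2(3) bounds the charge by $24\rho+\frac\rho2\ln\frac1{\rho W}$. In both cases,
$$\mathrm{charge}\le\theta\hat\rho(A-\nu)/2.\tag{7}$$

Since $1-\lambda^2\le4w$, Proposition 2(3) also gives
$$d\ge\theta\Big(rB+\frac{wY}H\Big)\ge\theta\Big(\frac r2\ln\frac1{4w}+\frac{wY}H\Big)\ge\frac{\theta r}2\ln\frac Y{rH}=\frac{\theta r(z-\nu)}2.\tag{8}$$
The last inequality follows by minimizing over $w>0$. The minimum is at $w=rH/(2Y)$.

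Suppose first that $z\ge A$. Then (7) and (8) give
$$\frac{\mathrm{charge}}d\le\frac{\hat\rho}r\cdot\frac{A-\nu}{z-\nu}\le\frac{\hat\rho A}{rz}.$$
Moreover, $d\ge1/(2HG)$ and $G/h=1+2/\eta\le e^H$. So (7) also gives
$$\frac{\mathrm{charge}}d\le\hat\rho AHG\le\frac{\hat\rho A}r\,e^{H-z}.$$
The smaller of these two bounds is the second term of $\varphi_\rho(r)$.

Suppose next that $z<A$, so that $r>\hat\rho e^{-48}/H$. If $\hat\rho=\rho$, keep the whole interval instead, since $36\rho/r\le KH$. If $\hat\rho<\rho$, then $\rho W\ge1$. The charge is then at most $12\hat\rho$, while $d\ge rB\ge r/8$. Their quotient is at most $KH$. This proves (6).

**Summing up.** Users with $\lambda_u=0$ have zero charge and zero speed. All other users have $r_u>0$ after the first instant of an iteration.

Let $\Phi=\sum_v\int_0^{r_v}\varphi_{\rho_v}(r)\,dr$, where replaced versions keep their final rates. During Step 2, the total rate grows at speed $\sum_ud_u\le1+3/H$. By (4) and (6), $\Phi$ grows at speed at least
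$$1-\frac{1+3/H}{H}\ge1-\frac2H .$$
Both quantities start at $0$ and change only during Step 2. By (5), at all times
$$\sum_vr_v\le\frac{1+3/H}{1-2/H}\,\Phi\le\big(H/e+O(\ln H)\big)\sum_v\rho_v .$$

Each iteration ends, because every user with $B_u>0$ has speed at least $\lambda_u/(HG)>0$. Each iteration adds at least $1/(HB_{\max})$ to the total rate, so there are finitely many. Taking the infimum over $\rho$ and recalling $H=L+4$ completes the proof. $\square$

### Proof (Theorem 1)

Giving up with probability $\delta-\delta_m$ keeps the failure probability at most $\delta$. It replaces $s$ in the cost bound by $(1+o(1))\ell$. The first claim now follows from Lemmas 1 and 2.

For the second, take any $\rho$ satisfying (1), and give each version the rate $2\rho_v$ at birth. Since $C\le2B$, Lemma 1 applies. $\square$

### Proof (Lemma 3)

Given the signs, the rows of bits belonging to versions of one kind are independent and identically distributed. We may therefore prepare an infinite stack of rows for each kind, and reveal its next row whenever a new version of that kind is probed.

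Let $k_j$ count the probed versions of kind $j$, and let $C_j>0$ be the Chernoff information of that kind. Fix $\beta\in(0,1)$. Call a vector $k$ *light* if $\sum_jk_jC_j\le(1-\beta)\ln m$. There are $(\ln m)^{O(1)}$ light vectors.

Fix a light $k$. A decoder that sees the first $k_j$ rows of each stack can simulate the algorithm, giving up if more rows are requested. Thus the probability that the algorithm has counts $k$ and recovers all signs is at most the success probability of the best such decoder. The items are independent, so this is at most $(1-q)^{cm}$, where
$$q=\frac12\sum_x\min\{P_+(x),P_-(x)\}.$$
Here $P_\pm$ are the laws of the observed bits of one item, given its sign.

Let $c_j$ attain the minimum that defines $C_j$. Restrict the sum to strings with exactly $\lfloor k_jc_j\rfloor$ ones among the bits of each kind $j$. Both laws are constant on this set. By the binomial bound in Appendix A, each gives it mass at least
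$$\exp\Big(-\sum_jk_jC_j-O(\ln\ln m)\Big).$$
Hence $q\ge m^{-1+\beta-o(1)}$ and $(1-q)^{cm}\le\exp(-m^{\beta-o(1)})$.

Summing over light vectors, success with light counts has probability $o(1)$. So $\sum_jk_jC_j>(1-\beta)\ln m$ with probability at least $1-\delta-o(1)$. Take expectations and let $\beta\to0$. $\square$

### Proof (Theorem 2)

**A finite program.** Choose $\tau\le(\varepsilon'-\varepsilon)/12$ with $1/\tau$ an integer, and let $\Gamma=\{\tau,2\tau,\dots,1-\tau\}$. A *grid pair* has entries in $\Gamma$ and satisfies
$$a\le b,\qquad\bar a\le p-\varepsilon-2\tau,\qquad\bar b\ge p+2\tau .$$
In addition, all its coordinates with $a_u=b_u$ share one value, called its *background*. If there are no such coordinates, the background is $\tau$.

Every $\varepsilon'$-pair can be turned into a grid pair without increasing $C$ in any coordinate:

1. Normalize it and apply $y\mapsto7\tau+(1-8\tau)y$. Now $\bar b\ge p+3\tau$ and $\bar a\le p-\varepsilon'+7\tau$.
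2. Where $b_u-a_u\ge2\tau$, round $a_u$ up and $b_u$ down to $\Gamma$.
3. In the other coordinates, replace both entries by the average of $b_u$ over those coordinates, rounded up to $\Gamma$.

The last two steps lower $\bar b$ by at most $\tau$ and raise $\bar a$ by at most $3\tau$.

A *task* $q$ is a time together with a grid pair. Let $C_{q,v}=C(a_u,b_u)$ if $v$ is the version of $u$ at that time, and let $C_{q,v}=0$ for versions that are not current then. Say that $q$ *uses* $v$ if $C_{q,v}>0$. In that case,
$$\tau^2/2\le C_{q,v}\le C_{\max}:=C(\tau,1-\tau).$$

Rates that satisfy $\sum_v\rho_vC_{q,v}\ge1$ for all tasks satisfy (1) for $\varepsilon'$. By duality for finite linear programs, there are $y_q\ge0$ with
$$\sum_qy_q\ge V_{\varepsilon'}(\sigma),\qquad\sum_qy_qC_{q,v}\le1\ \text{ for all }v.$$

**Selecting compatible tasks.** Fix $\beta\in(0,1)$ and put $\omega=\beta\tau^3/4$. Take a number $R$ of colors that is large in terms of $\beta$ and $\tau$ only. Select each pair $(q,\chi)$ of a task and a color independently with probability $\omega y_q$. This is at most $1$, since every task uses some version and hence $y_q\le2/\tau^2$.

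Given that $(q,\chi)$ is selected, call a version $v$ current at its time *spoiled* if one of the following holds:

- Another selected task of color $\chi$ uses $v$. This has probability at most $2\omega/\tau^2=\beta\tau/2$.
- The sum of $C_{q',v}$ over all other selected $(q',\chi')$ exceeds $(1+\beta)R\omega-C_{\max}$. This sum has mean at most $R\omega$ and variance at most $R\omega C_{\max}$. By Chebyshev's inequality, the probability is at most $\beta\tau/2$ for large $R$.

Call a selected $(q,\chi)$ *good* if it has at most $\tau n$ spoiled versions. By Markov's inequality, this has conditional probability at least $1-\beta$. We may therefore fix an outcome with at least $(1-\beta)R\omega V_{\varepsilon'}(\sigma)$ good pairs.

For a good pair, let $S_{q,\chi}$ be the set of unspoiled versions that $q$ uses. Sets of the same color are disjoint. Moreover, every version $v$ satisfies
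$$\sum_{\text{good }(q,\chi):\ v\in S_{q,\chi}}C_{q,v}\le(1+\beta)R\omega.\tag{9}$$

**The instance.** Make a group of $\lfloor(m-1)/(R|\Gamma|)\rfloor$ items for each color $\chi$ and each $z\in\Gamma$. Every version favors the leftover items.

Each good $(q,\chi)$ with background $z$ draws fresh signs for group $(\chi,z)$. On this group, the versions in $S_{q,\chi}$ behave as in Lemma 3, with kinds given by the grid pair of $q$. Every bit of group $(\chi,z)$ that is not assigned in this way is an independent Bernoulli variable with mean $z$.

Consider the time of a good $(q,\chi)$, and condition on all signs. All unspoiled current versions follow the grid pair of $q$. This includes those that $q$ does not use, since they have mean $z$. So the $+$ items of this task have expected support at least $(p+\tau)n$, and its $-$ items have expected support at most $(p-\varepsilon-\tau)n$.

By Hoeffding's inequality and $n/\ln m\to\infty$, with probability $1-o(1)$ all its $+$ items must be returned and all its $-$ items must be omitted. Any algorithm with error $\varepsilon$ therefore recovers these signs with probability at least $1-\delta-o(1)$. The signs are fresh, so Lemma 3 applies.

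Let $\pi_v$ be the probability that $v$ is ever probed. For every good pair we obtain
$$\sum_{v\in S_{q,\chi}}\pi_vC_{q,v}\ge(1-o(1))\ell .$$
Summing over good pairs and using (9) gives
$$\sum_v\pi_v\ge(1-o(1))\frac{1-\beta}{1+\beta}\,V_{\varepsilon'}(\sigma)\,\ell .$$
The numbers of kinds and groups do not depend on $\sigma$, $m$ or $n$, so the $o(1)$ is uniform in $\sigma$. Finally, let $\beta\to0$. $\square$

### Proof (Proposition 1)

*Upper bounds.* In a normalized $\varepsilon$-pair, either the updated users or the remaining users form a set $S$ with $\sum_{u\in S}(b_u-a_u)\ge\varepsilon n/2$. If $\alpha\le\varepsilon/2$, the remaining users always do. Proposition 2 and Cauchy–Schwarz give
$$\sum_{u\in S}C(a_u,b_u)\ge\sum_{u\in S}\frac{(b_u-a_u)^2}{8b_u}\ge\frac{\varepsilon^2n^2}{32\min\{|S|,pn\}}.$$
Give rate $32p/(\varepsilon^2n)$ to the users who are never updated. Give every other version rate $32\min\{\alpha,p\}/(\varepsilon^2n)$, or rate $0$ if $\alpha\le\varepsilon/2$. These rates satisfy (1).

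*Lower bounds.* For $a\le b\le1/2$, Proposition 2 gives $C(a,b)\le4(b-a)^2/b$. The constant pair $(p-\varepsilon,p)$ then shows that $V_\varepsilon(\sigma)\ge p/(4\varepsilon^2)$.

If $2\varepsilon<\alpha\le1/2$, put $\mu=\min\{\alpha,p\}/2>\varepsilon$. Use the pair with $(a_u,b_u)=((\mu-\varepsilon)/\alpha,\mu/\alpha)$ on the updated users and $a_u=b_u=(p-\mu)/(1-\alpha)$ elsewhere. At the end of a pass, it forces total rate at least $\mu\alpha/(4\varepsilon^2)$ on the versions born in that pass. Sum over the $T/(\alpha n)$ passes. $\square$

### Proof (Lemma 4)

Call a phase *typical* if
$$e^{-j/L}g/3\le|S_j|\le e^{-j/L}g\quad\text{for all }j\le J .$$
By Hoeffding's inequality, this fails with probability $e^{-\Omega(n)}$.

The clairvoyant algorithm probes every version until the first opening ends. It then knows all inactive users. Consider the period from the end of one phase's opening to the end of the next opening. The set $S_J$ of this phase receives no updates in that period, because the halves alternate.

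If the phase is not typical, the algorithm probes all active versions during the period. This adds $o(1)$ to the expected cost of the phase. If the phase is typical, it probes
$$k=\Big\lceil\frac{2(\ln m+\ln\ln m)}{L/e-5}\Big\rceil$$
independent uniform members of $S_J$.

Consider an item with $c$ inactive supporters. If $c\ge pn-g$, it is safe to return the item. If $c+N<pn$, it is safe to omit it. Otherwise, an item that must be returned has at most $N-g$ active non-supporters, and an item that must be omitted has at most $N-g$ active supporters.

For these items, the algorithm follows the majority of its sample. Each vote is wrong with probability at most
$$\zeta=\frac{N-g}{|S_J|}\le\frac{7\eta g}{\eta^{1-1/e}g/3}=21e^{-L/e}.$$
The majority is wrong with probability at most $(4\zeta)^{k/2}\le1/(m\ln m)$. So the output at any given time fails with probability at most $1/\ln m$. Giving up at the outset with probability $\delta-1/\ln m$ yields the stated cost. $\square$

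### Proof (Lemma 5)

**The instance.** Make one group of items for each stage $j$ and round index $i$. The groups have equal size $\Theta(m)$. At least one item is left over, and all versions favor the leftover items. Exactly $\lceil pn-(1+4\eta)g\rceil$ inactive users favor all grouped items, and the other inactive users favor none of them.

Each phase draws fresh signs for all groups. Say that a version *disagrees* with an item if it favors a $-$ item or does not favor a $+$ item. On each item of group $(j,i)$, independently:

- the opening version of a user in $S_j$ disagrees with probability $\eta e^{j/L}/2$;
- a version born in round $i$ of stage $j$ disagrees with probability $\eta/2$.

Both probabilities are below $1/2$. Other versions of active users favor no item of this group.

The two classes above are exactly the active versions that are current at the end of round $(j,i)$. In a typical phase, the expected number of them that disagree with a given item is at most $\eta(g+N)/2\le1.5\eta g$. With probability $1-o(1)$, every item of the group has at most $2\eta g$ disagreements. The $+$ items then have support at least $pn$, and the $-$ items have support below $pn-(1+\eta)g$. A correct output therefore reveals all signs of the group.

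**Probes needed in each stage.** Fix a phase. Let $x_j$ be the expected number of opening versions of users in $S_j$ that are probed by the end of stage $j$. Let $y_{j,i}$ be the expected number of probed versions born in round $(j,i)$.

Apply Lemma 3 conditionally on each update sequence for which the phase is typical, and then average. By Proposition 2(3),
$$x_j(L-j/L)+y_{j,i}L\ge2\ell',\qquad\text{where }\ell'=(1-o(1))\ell .$$
If $\sum_iy_{j,i}\ge2\ell'$ for some $j$, the phase already has the required cost. Otherwise, each stage has a round with $y_{j,i}\le2\ell'/L^2$, and hence
$$x_j\ge\frac{2\ell'(L-1)}{L^2-j}\qquad(0\le j<J).\tag{10}$$

**Probes lost between stages.** Fix a user $u$ in the half used by this phase, and condition on its level being at least $j$, where $j<J$. Consider the algorithm's view until it probes the opening version of $u$ or stage $j$ ends. This view does not depend on the exact level of $u$, since neither the updates so far nor the favorites of the other available versions depend on it.

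The event that this version is probed by the end of stage $j$ is therefore conditionally independent of the exact level. That level equals $j$ with conditional probability $1-e^{-1/L}$. Each user has only one level, so by (10) the expected number of probed opening versions is at least
$$(1-e^{-1/L})\sum_{j<J}x_j\ge2\ell'\big(1-O(1/L)\big)\sum_{j<J}\frac1{L^2-j}=2\ell'\big(1-O(1/L)\big).$$
The last step uses $L^2-J=L^2/e+O(1)$. Different phases create different versions, so their costs add. $\square$

### Proof (Theorem 3)

For the upper bound, run RS with error parameter $\varepsilon_1=(1+\eta/3)\varepsilon<p/2$ and slack $\eta/3$. Its error is $(1+\eta/3)^2\varepsilon\le(1+\eta)\varepsilon$. Theorem 1 bounds its cost by
$$\big(L/e+O(\ln(2+L))\big)V_{\varepsilon_1}(\sigma)\,\ell ,$$
and Theorem 2 gives $V_{\varepsilon_1}(\sigma)\ell\le(1+o(1))\mathrm{OPT}_\varepsilon(\sigma)$.

For the lower bound, we may assume $L\ge20$, since otherwise the $O(1)$ term makes the claim trivial. Average the inequality of Definition 2 over $\sigma_P$, divide by $P$, and let $P\to\infty$. Lemmas 4 and 5 give
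$$\kappa\ge\big(1-O(1/L)\big)(L/e-5)=L/e-O(1).\qquad\square$$
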